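# Rational solutions of $P_*(\kappa)$-weighted linear complementarity problems and series-parallel networks

Claude

*Autonomous unpublished manuscript*

**Abstract** A solvable linear complementarity problem with rational data has a rational solution. A weighted linear complementarity problem (WLCP) need not have one. This paper settles when it does, for every strictly feasible $P_*(\kappa)$-WLCP with rational data and a fixed support of the weight vector. The graph of the solution map consists of finitely many polyhedral pieces. We prove that a rational solution exists for all rational weights if and only if every piece is described, up to scaling and exchanging complementary variables, by Kirchhoff's laws for a series-parallel network. The main step is a rigidity property: for positive weights, a weighted central path that is a rational function of its parameter is a straight line. When all weights are positive, the criterion can be tested, and the problems satisfying it can be solved exactly, in strongly polynomial time independent of $\kappa$. For any support, a problem satisfying the criterion can be solved exactly by rounding a sufficiently accurate feasible point.

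## 1 Introduction and Motivation

Given $M\in\mathbb Q^{n\times n}$, $q\in\mathbb Q^n$ and $\omega\in\mathbb R^n_+$, the Weighted Linear Complementarity Problem (WLCP) asks for $x,s\in\mathbb R^n$ with

$$xs=\omega,\qquad s=Mx+q,\qquad x,s\ge 0. \tag{1}$$

Operations on vectors are componentwise, and $\omega=0$ gives the ordinary Linear Complementarity Problem (LCP). Write $w^+$ and $w^-$ for the positive and negative parts of a vector $w$. The matrix $M$ is a $P_*(\kappa)$-matrix [14] if

$$\sum_i w_i^-\le(1+4\kappa)\sum_i w_i^+ \tag{2}$$

holds for every $w=u\,(Mu)$, $u\in\mathbb R^n$. The case $\kappa=0$ is the monotone case. The matrices that satisfy (2) for some $\kappa\geq0$ are the sufficient matrices [22], and they include all $P$-matrices.

Potra introduced WLCPs as a model for equilibrium problems [18] and developed the sufficient case [19]. Many interior-point algorithms (IPAs) followed. Among them is the corrector-predictor IPA of Chi, Yang and Chen [4], whose paper is the starting point of this one. For LCPs, the dependence of IPAs on $\kappa$ has recently been reduced [8, 15].

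An IPA for an LCP can end with a rounding step that returns an exact solution [11, 14]. For WLCPs the usual guarantee is only $\|xs-\omega\|\le\varepsilon$. The obstacle is arithmetic, since even the equation $x^2=2$ is a WLCP. Yet several of the applications that motivate WLCPs do have rational solutions. Examples are linear Fisher markets [9], Eisenberg-Gale markets with two agents [3], and the Arrow-Debreu Nash bargaining game [24]. Jain and Vazirani [13] found both rational and irrational Eisenberg-Gale markets. Vazirani [24] observed that the known rational convex programs fall into two classes, quadratic and logarithmic. The $P_*(\kappa)$-WLCP covers convex quadratic objectives, logarithmic objectives, their sums, and nonmonotone problems. We therefore ask which $P_*(\kappa)$-WLCPs have a rational solution for all rational weights.

The closest earlier work concerns the critical points of $\sum_i\omega_i\log|x_i|$ on a real affine space. Varchenko [23] showed that they are real and correspond to the bounded regions cut out by the coordinate hyperplanes; see also [17], and [6] for the central curve of a linear program. By theorems of Zaslavsky [25] and Brylawski [1], there is exactly one such region precisely when the associated matroid is series-parallel. Huh [10] described all varieties on which such a function has a single critical point. These results essentially contain the answer for purely logarithmic objectives, and we claim no novelty for that case. They rely on an objective function and on a separation of primal and dual variables. A $P_*(\kappa)$-WLCP has neither in general.

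In this paper, we show that rationality forces such a separation on every piece of the solution map. Throughout, the data are rational, the problem is strictly feasible, and the support of $\omega$ is fixed. Under these assumptions we prove the following.

- The problem has a rational solution for all rational weights if and only if every piece is a series-parallel network (Theorem 1).
- If such a problem is monotone, then $(M+M^T)x$ does not depend on the weights (Corollary 1). Thus adding a convex quadratic term to a logarithmic objective gives no essentially new rational programs.
- If all weights are positive, rationality can be decided, and rational problems solved exactly, in strongly polynomial time for every $\kappa$ (Theorem 2).
- For any support, rational problems admit an exact rounding step (Theorem 3).

Section 6 shows that some rational problems are not monotone under any scaling, and that the characterization fails for $P_0$-matrices. Table 1 summarizes the setting.

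| Problem | Rational for all rational weights |
|---|---|
| Solvable LCP [5] | always |
| Linear Fisher market [9] | always |
| Eisenberg-Gale market with two agents [3] | always |
| Logarithmic objective on an affine space [1, 23, 25] | iff the matroid is series-parallel |
| Strictly feasible $P_*(\kappa)$-WLCP (Theorem 1) | iff every piece is series-parallel |

Table 1: Rationality for different problems

## 2 The Solution Map of $P_*(\kappa)$-WLCP

### 2.1 Admissible Spaces

Call a linear subspace $\mathcal L\subseteq\mathbb R^n\times\mathbb R^n$ a $P_*(\kappa)$-subspace if $w=uv$ satisfies (2) for all $(u,v)\in\mathcal L$. In such a subspace

$$uv\le0\ \Longrightarrow\ uv=0. \tag{3}$$

Hence $\mathcal L$ contains no nonzero vector $(u,-u)$, and

$$\dim\mathcal L\le n. \tag{4}$$

**Definition 1** An affine space $\mathcal A\subseteq\mathbb R^n\times\mathbb R^n$ is *admissible of order $n$* if it is defined by rational equations, has dimension $n$, contains a positive point, and its direction is a $P_*(\kappa)$-subspace for some $\kappa\ge0$.

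Put $\mathcal F=\mathcal A\cap\mathbb R^{2n}_+$ and $\Phi(x,s)=xs$. The WLCP on $\mathcal A$ asks for $z=(x,s)\in\mathcal F$ with $\Phi(z)=\omega$. A strictly feasible problem (1) with a $P_*(\kappa)$-matrix is the case $\mathcal A=\{(x,Mx+q)\}$. We call $x_i$ and $s_i$ *partners*. Exchanging partners preserves admissibility.

Existence and uniqueness are known [14, 19]. We include a proof because the estimate (5) is needed later.

**Lemma 1** *Let $\mathcal A$ be admissible. The WLCP on $\mathcal A$ has a solution for every $\omega\ge0$. Let $z^*$ be a solution, let $z\in\mathcal F$, and put $\eta=(1+4\kappa)\|xs-\omega\|_1$. Then, whenever $\omega_i>0$,*

$$\left|\sqrt{x_i/x_i^*}-1\right|\le\sqrt{\eta/\omega_i},\qquad \left|\sqrt{s_i/s_i^*}-1\right|\le\sqrt{\eta/\omega_i}. \tag{5}$$

*Proof.* We first prove (5). Put $\omega'=xs$. Then $(x-x^*)(s-s^*)=g-h$, where

$$g=(\sqrt{\omega'}-\sqrt\omega)^2,\qquad h=(\sqrt{xs^*}-\sqrt{x^*s})^2 .$$

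Since $(g-h)^+\le g\le|\omega'-\omega|$, inequality (2) gives $\sum_i h_i\le(1+4\kappa)\sum_i g_i\le\eta$. With $\tau=x_i/x_i^*$ we have $|\tau\sqrt{\omega_i}-\sqrt{\omega_i'}|=\sqrt{\tau h_i}$. Therefore

$$|\tau-1|\sqrt{\omega_i}\le\sqrt{\tau h_i}+\sqrt{g_i}\le(\sqrt\tau+1)\sqrt\eta .$$

This is the first inequality in (5), and the second is symmetric.

Now apply (5) with $z^*$ a fixed positive point and $\omega=\Phi(z^*)$. It shows that $z\in\mathcal F$ stays bounded when $\Phi(z)$ does. Hence $\Phi(\mathcal F)$ is closed.

At a positive point, the derivative of $\Phi|_{\mathcal A}$ is injective. Indeed, $su+xv=0$ gives $uv=-(s/x)u^2\le0$, so $u=v=0$ by (3). Thus $\Phi(\mathcal F)\cap\mathbb R^n_{++}$ is nonempty, open and relatively closed in $\mathbb R^n_{++}$. It follows that $\Phi(\mathcal F)=\mathbb R^n_+$. □

### 2.2 Pieces

Fix a nonempty set $I\subseteq\{1,\dots,n\}$, with $k=|I|$ and complement $J$. We consider weights with support $I$ and identify them with vectors in $\mathbb R^k_{++}$. By (5), the part $z_I(\omega)=(x_I,s_I)$ of a solution is unique and continuous in $\omega$.

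**Definition 2** The pair $(\mathcal A,I)$ is *rational* if the WLCP has a rational solution for every rational weight with support $I$.

For $B\subseteq J$, put

$$\mathcal F_B=\{z\in\mathcal F: s_B=0,\ x_{J\setminus B}=0\},\qquad \mathcal P_B=\{z_I:z\in\mathcal F_B\},$$

$$\Omega_B=\{\omega\in\mathbb R^k_{++}:z_I(\omega)\in\mathcal P_B\}.$$

If the polyhedron $\mathcal P_B$ has dimension $k$ and contains a positive point, its affine hull $\mathcal H_B$ is called a *piece*. When $J=\emptyset$, the only piece is $\mathcal A$.

**Lemma 2** *Every piece is admissible of order $k$. The sets $\Omega_B$ belonging to pieces are relatively closed, have nonempty interior, and cover $\mathbb R^k_{++}$. For $\omega\in\Omega_B$, the point $z_I(\omega)$ is the positive solution of $xs=\omega$ on $\mathcal H_B$. The WLCP has a rational solution if and only if $z_I(\omega)$ is rational.*

*Proof.* A vector $(u,v)$ in the direction of the affine hull of $\mathcal F_B$ has $u_Jv_J=0$. So the direction of the affine hull of $\mathcal P_B$ is a $P_*(\kappa)$-subspace, and $\dim\mathcal P_B\le k$ by (4). Since $\mathcal P_B$ is a rational polyhedron, pieces are admissible.

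By uniqueness, $\Omega_B$ is the image under $\Phi$ of the positive points of $\mathcal P_B$. By continuity, it is relatively closed. For a piece it has nonempty interior, because $\Phi$ is a local diffeomorphism at positive points of $\mathcal H_B$. For any other $B$ it has measure zero. All the sets $\Omega_B$ together cover $\mathbb R^k_{++}$, so those belonging to pieces have a dense, relatively closed union and also cover it.

Finally, suppose that $z_I(\omega)\in\mathcal P_B$ is rational. Its preimage in $\mathcal F_B$ is a nonempty rational polyhedron of solutions, and it contains a rational point. The converse is immediate. □

### 2.3 The Degree of a Piece

Let $\mathcal H$ be admissible of order $k$, with direction $\mathcal L$. For $\omega\in\mathbb R^k_{++}$, let $z(\omega)$ be the positive solution on $\mathcal H$. Define the *degree*

$$d(\mathcal H)=\#\{\sigma\in\{\pm1\}^k:\ \sigma x>0\text{ and }\sigma s>0\text{ for some }(x,s)\in\mathcal H\}. \tag{6}$$

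The next lemma is the analogue of Varchenko's count [23].

**Lemma 3** *For every $\omega>0$, the equation $xs=\omega$ has exactly $d(\mathcal H)$ solutions in the complexification of $\mathcal H$, and all of them are real.*

*Proof.* A complex solution has $(\operatorname{Im}x,\operatorname{Im}s)\in\mathcal L$ and

$$\operatorname{Im}x\,\operatorname{Im}s=-\omega(\operatorname{Im}x)^2/|x|^2\le0 .$$

By (3), it is real. For a real solution, $x$ and $s$ have the same sign vector $\sigma$, which is counted in (6). For each such $\sigma$, the map $(x,s)\mapsto(\sigma x,\sigma s)$ preserves products and sends $\mathcal H$ to an admissible space. Lemma 1 then gives exactly one solution with sign vector $\sigma$. □

We use Hilbert's irreducibility theorem in the following form [21, Chapter 3]. If $p\in\mathbb Q[\omega,T]$ is irreducible and has degree $d\geq1$ in $T$, then the rational $\omega$ for which $p(\omega,\cdot)$ is irreducible of degree $d$ are dense in $\mathbb R^k$.

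**Lemma 4** *Let $d=d(\mathcal H)$.*

*(a) If $d=1$, there is a rational map that agrees with $z(\omega)$ for all $\omega>0$ outside an algebraic hypersurface.*

*(b) The rational weights for which the coordinates of $z(\omega)$ generate a totally real number field of degree $d$ are dense in $\mathbb R^k_{++}$.*

*Proof.* The polynomial map $\Phi:\mathcal H\to\mathbb R^k$ is dominant and defined over $\mathbb Q$. The degree of the extension $\mathbb Q(\mathcal H)/\mathbb Q(\omega)$ of function fields is the number of points in a general complex fiber. Since $\mathbb R^k_{++}$ is Zariski dense, Lemma 3 shows that this degree is $d$. If $d=1$, then $\Phi$ has a rational inverse, which proves (a).

For (b), choose a linear form $\ell$ with rational coefficients that generates the extension. Let $p(\omega,T)$ be its minimal polynomial, with denominators cleared. Then $p(\omega,\ell(z(\omega)))=0$. By Hilbert's theorem, $\ell(z(\omega))$ has degree $d$ for a dense set of rational weights. The conjugates of $z(\omega)$ are among the $d$ real solutions in Lemma 3. Hence the field generated by $z(\omega)$ is totally real and has degree exactly $d$. □

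## 3 Series-Parallel Reduction Algorithm

### 3.1 Series-Parallel Spaces

A *series-parallel network* is either a single edge directed from a source to a sink, or the series or parallel composition of two smaller such networks. Let $G$ be one with edges $1,\dots,k$.

A *voltage* is a vector of potential drops along the edges, for a potential equal to $1$ at the source and $0$ at the sink. A *current* is a vector of edge flows that is conserved at every other node. Let $\mathcal N(G)$ be the affine space of all pairs $(v,c)$ of a voltage and a current.

**Definition 3** An admissible space $\mathcal H$ is *series-parallel* if, after exchanging some partners,

$$\{(\alpha x,\gamma s):(x,s)\in\mathcal H\}=\mathcal N(G)$$

for a series-parallel network $G$ and positive rational vectors $\alpha,\gamma$.

**Lemma 5** *A series-parallel space has degree one. For a subnetwork $N$ in the construction of $G$, put $w(N)=\sum_{i\in N}\alpha_i\gamma_i\omega_i$. Then*

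$$x_i=\frac1{\alpha_i}\prod_{(N,N')}\frac{w(N')}{w(N)},\qquad s_i=\frac{\omega_i}{x_i}. \tag{7}$$

*The product runs over the series compositions $N$ that contain edge $i$, and $N'$ is the part of $N$ that contains $i$.*

*Proof.* Take any solution. Each subnetwork $N$ has a potential drop $v_N$ and a total current $c_N$. In a series composition, the currents agree and the drops add. In a parallel composition, the drops agree and the currents add. By induction, $v_Nc_N=w(N)>0$.

Thus a part $N'$ of $N$ has $v_{N'}=v_Nw(N')/w(N)$ in the series case, and $v_{N'}=v_N$ in the parallel case. Since $v_G=1$, the solution is unique and is given by (7). □

### 3.2 The Reduction Algorithm

A *reducing pair* of $\mathcal H$ consists of two indices $i\ne j$ for which, after possibly exchanging partners at $i$ and at $j$, there are numbers $a,b>0$ with

$$x_i=a\,x_j\ \text{ on }\mathcal H,\qquad (0,\,e_i-b\,e_j)\in\mathcal L. \tag{8}$$

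Here $e_i$ is the $i$th unit vector. Let $\mathcal H'$ be obtained from $\mathcal H$ by imposing $s_i=0$ and then deleting index $i$. Let $\omega'$ be obtained from $\omega$ by deleting index $i$ and setting

$$\omega_j'=\omega_j+(b/a)\,\omega_i. \tag{9}$$

```
Algorithm 1. Exact solution by series-parallel reduction

Input
  An admissible space H of order k and a weight ω > 0;
begin
  while k ≥ 2 do
    if H has no reducing pair then stop with "not rational";
    choose a reducing pair (i, j) as in (8);
    replace (H, ω, k) by (H', ω', k − 1), using (9);
  end
  if neither coordinate is constant on H then stop with "not rational";
  obtain the other coordinate by one division;
  undo the reductions in reverse order:
    x_i := a x_j,  s_i := ω_i / x_i,  s_j := ω_j / x_j;
end
```

Table 2: The reduction algorithm

**Lemma 6** *For a reducing pair, $\mathcal H'$ is admissible of order $k-1$ and $d(\mathcal H')=d(\mathcal H)$. The last step of Algorithm 1 turns the positive solution for $(\mathcal H',\omega')$ into the positive solution for $(\mathcal H,\omega)$.*

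*Proof.* By (8), imposing $s_i=0$ lowers the dimension by one, and deleting $x_i=ax_j$ loses no information. The deleted product vanishes on the direction of this section, so (2) is preserved.

Map $z\in\mathcal H$ to $z-s_i(0,e_i-be_j)$ and delete index $i$. This replaces $s_j$ by $s_j'=s_j+bs_i$ and sends positive points to positive points. If $z$ is a solution, then $x_js_j'=\omega_j+(b/a)\omega_i=\omega_j'$.

Conversely, a solution for $(\mathcal H',\omega')$ has $x_j\neq0$. It has exactly one preimage that is a solution, namely the one with $s_i=\omega_i/(ax_j)$. So the solutions correspond bijectively, and Lemma 3 gives equality of the degrees. □

## 4 Analysis of Spaces of Degree One

We now prove the converse of Lemma 5. Throughout this section, $\mathcal H$ is admissible of order $k$ with direction $\mathcal L$.

### 4.1 The analysis of the weighted central path

**Lemma 7** *Let $(u,0)\in\mathcal L$ and $(u',v)\in\mathcal L$. Then both $uv$ and $-uv$ satisfy (2).*

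*Proof.* Apply (2) to $(u'+\lambda u,v)\in\mathcal L$, divide by $|\lambda|$, and let $\lambda\to\pm\infty$. □

The following proposition is the key step.

**Proposition 1** *Let $\omega>0$. Suppose that the weighted central path $t\mapsto z(t\omega)$ agrees with a rational function of $t$ for all but finitely many $t>0$. Then, for every $i$, one of $x_i(t\omega)$, $s_i(t\omega)$ is constant and the other is proportional to $t$.*

*Proof.* Denote the rational function by $z(t)=(x(t),s(t))$. It takes values in the complexification of $\mathcal H$, and $x(t)s(t)=t\omega$ identically. We claim that it has no pole at any complex number $t_0\ne0$.

Suppose that it has one. If a coordinate has a pole at $t_0$, then its partner vanishes there. After exchanging partners, the coordinates with a pole are the $x_i$ with $i$ in a nonempty set $S$, and $s_S(t_0)=0$.

Let $(p(t),0)$ be the principal part of the Laurent expansion of $z(t)$ at $t_0$. It satisfies the homogeneous equations of $\mathcal H$. So it lies in the complexification of $\mathcal L$, and $p(t)$ is supported in $S$.

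Put $Y_S=\{v_S:(u,v)\in\mathcal L\}$. For $t,t'$ near $t_0$, the difference $s_S(t)-s_S(t')$ lies in the complexification of $Y_S$. Letting $t'\to t_0$, we see that $s_S(t)$ lies there too.

Set $u=p_S(t)/t_0$ and $y=s_S(t)$. Since $x_S-p_S$ is bounded near $t_0$ and $y\to0$, we have

$$uy\to\omega_S\qquad(t\to t_0). \tag{10}$$

Consider the real vectors

$$w=\operatorname{Re}u\,\operatorname{Re}y,\qquad w'=-\operatorname{Im}u\,\operatorname{Im}y .$$

They satisfy

$$w+w'=\operatorname{Re}(uy),\qquad ww'=-(\operatorname{Re}u\operatorname{Im}y)(\operatorname{Im}u\operatorname{Re}y)\ge-\tfrac14\big(\operatorname{Im}(uy)\big)^2 .$$

For $t$ near $t_0$, (10) gives $w_i+w_i'\ge\omega_i/2$. If $w_i<0$, then $w_i'\geq\omega_i/2$, and so

$$|w_i|\le\frac{(\operatorname{Im}(u_iy_i))^2}{2\omega_i}\to0 .$$

The same holds with $w$ and $w'$ exchanged. Thus the negative parts of $w$ and $w'$ tend to zero.

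By Lemma 7, both $-w$ and $-w'$ satisfy (2). Hence the positive parts of $w$ and $w'$ also tend to zero. This contradicts $w+w'\to\omega_S>0$ and proves the claim.

Consequently, $x_i(t)$ and $s_i(t)$ are Laurent polynomials. Their product is $t\omega_i$, so both are monomials, with exponents that sum to one. By (5), the path is bounded as $t\downarrow0$. Therefore the exponents are $0$ and $1$. □

**Lemma 8** *If $d(\mathcal H)=1$, then, after exchanging some partners, $\mathcal H=H\times Y$ for an affine space $H\subseteq\mathbb R^k$ and a linear space $Y\subseteq\mathbb R^k$.*

*Proof.* By Lemma 4(a), Proposition 1 applies to every $\omega>0$ outside a hypersurface. The corresponding points $z(\omega)$ form a nonempty open subset of $\mathcal H$. Divide them into finitely many classes according to which coordinates are constant along their path. Finitely many proper affine subspaces cannot cover an open set, so one class affinely spans $\mathcal H$.

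Exchange partners so that $x$ is the constant part for this class. Each point $(x,s)$ of the class has $(x,ts)\in\mathcal H$ for all $t>0$, and hence $(x,0)\in\mathcal H$. This last condition is affine, so it holds on all of $\mathcal H$. The assertion follows with $H=\{x:(x,0)\in\mathcal H\}$ and $Y=\{s:(0,s)\in\mathcal L\}$. □

### 4.2 The analysis of the product case

Let $\mathcal H=H\times Y$ be as in Lemma 8, and let $V$ be the direction of $H$. Then $\dim V+\dim Y=k$. If $\kappa=0$, then $Y=V^\perp$. For general $\kappa$, this equality survives at the level of signs. The argument is a standard one for oriented matroids.

**Lemma 9** *The spaces $V$ and $Y^\perp$ have the same sign vectors.*

*Proof.* Let $u\in V$ have support $S$. By Lemma 7, no $y\in Y$ has $uy\ge0$ and $uy\ne0$. Stiemke's theorem of the alternative gives $\lambda>0$ with $\sum_{i\in S}\lambda_iu_iy_i=0$ for all $y\in Y$. Thus $\lambda u\in Y^\perp$, and it has the sign vector of $u$.

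Conversely, let $g\in Y^\perp$ be a nonzero vector with minimal support $S$. The projection of $Y$ to the coordinates in $S$ has dimension $|S|-1$. Hence $Y_0=\{y\in Y:y_S=0\}$ has dimension $\dim Y-|S|+1$.

Let $V_0$ be the projection of $V$ to the coordinates outside $S$. On those coordinates, $V_0\times Y_0$ is a $P_*(\kappa)$-subspace. By (4),

$$\dim V_0\le k-|S|-\dim Y_0=\dim V-1 .$$

So some nonzero $u\in V$ is supported in $S$. By the first part and the minimality of $S$, either $u$ or $-u$ has the sign vector of $g$.

Every vector of $Y^\perp$ is a sum of vectors of minimal support whose signs conform to its own. Adding the corresponding vectors of $V$ completes the proof. □

A *region* of $H$ is a nonempty intersection of $H$ with an open orthant. Let $\mathsf M(H)$ be the matroid of linear dependencies among the functions $1,x_1,\dots,x_k$ on $H$. The matroid of a linear subspace is that of its coordinate functions. We use three classical facts.

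**(F1)** If no coordinate vanishes identically on $H$, then the number of bounded regions of $H$ is Crapo's beta invariant of $\mathsf M(H)$ [25].

**(F2)** A matroid with at least two elements has beta invariant one if and only if it is the cycle matroid of a 2-connected series-parallel graph [1]. Deleting any edge of such a graph leaves a series-parallel network between the ends of that edge [7].

**(F3)** Two rational subspaces with the same graphic matroid differ by a nonsingular rational diagonal scaling [2].

**Lemma 10** *The degree of $\mathcal H=H\times Y$ is the number of bounded regions of $H$. If it equals one, then $\mathcal H$ is series-parallel.*

*Proof.* By Gordan's theorem of the alternative, $Y$ meets an open orthant if and only if $Y^\perp$ has no nonzero vector in the closure of that orthant. By Lemma 9, we may replace $Y^\perp$ by $V$ in this condition. For an orthant that meets $H$, the condition then says that the region is bounded. This proves the first assertion.

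Suppose that the degree is one. The only bounded region is then the positive one. By (F1) and (F2), $\mathsf M(H)$ is the cycle matroid of a series-parallel network $G$ together with an extra edge from source to sink. The extra edge represents the constant function $1$.

Apply (F3) to the span of $\{(1,x):x\in H\}$. We obtain a rational vector $\alpha$ with no zero entry such that $\alpha H$ is the set of voltages of $G$. Positive voltages exist. They form a bounded set, because every edge lies on a directed path from source to sink. So $H$ has a bounded region with the sign vector of $\alpha$, and therefore $\alpha>0$.

The space $U=\alpha V$ consists of the potential drops for which source and sink have equal potential. Its matroid is graphic, and $U^\perp$ is the space of currents. By Lemma 9, $Y^\perp$ and $U$ have the same sign vectors, and hence the same matroid. By (F3), $Y^\perp=\gamma U$ for a rational vector $\gamma$ with no zero entry.

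Let $u\in U$ be a nonzero vector of minimal support. Then $Y^\perp$ contains both $\gamma u$ and a vector with the signs of $u$, and these two are proportional. So $\gamma$ has constant sign on the support of $u$. It follows that $\gamma$ has constant sign on each connected component of the matroid. Since $U$ is a direct sum over these components, we may take $\gamma>0$.

Now $\gamma Y=U^\perp$, and so $\alpha H\times\gamma Y=\mathcal N(G)$. □

## 5 Characterization and Complexity Bounds

**Theorem 1** *Let $\mathcal A$ be admissible of order $n$, and let $\emptyset\neq I\subseteq\{1,\dots,n\}$. The following are equivalent.*

*(a) The pair $(\mathcal A,I)$ is rational.*

*(b) There are finitely many rational maps with rational coefficients such that, for each weight with support $I$, one of them gives $z_I(\omega)$.*

*(c) Every piece has degree one.*

*(d) Every piece is series-parallel.*

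*In that case, $z_I(\omega)$ is given by (7) on each piece. Otherwise, some piece $\mathcal H_B$ has degree $d\ge2$, and the rational weights for which $z_I(\omega)$ generates a number field of degree $d$ are dense in the interior of $\Omega_B$.*

*Proof.* Lemmas 2 and 5 show that (d) implies (b), with formula (7). Lemma 2 shows that (b) implies (a). If a piece has degree $d\ge2$, then Lemmas 2 and 4(b) give the last assertion. Hence (a) implies (c). Finally, (c) implies (d) by Lemmas 8 and 10. □

*Remark 1.* For the weights in the last assertion, no finite sequence of rational operations produces a solution. If $d$ is not a power of two, then real roots do not help either; such roots appear, for example, in the search directions of [4]. Indeed, the field is totally real by Lemma 4, and a totally real number expressible by real radicals has degree a power of two [12].

In the monotone case, the structure of the pieces has a global consequence.

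**Corollary 1** *Suppose that (1) is strictly feasible, monotone and rational for the support $I$. Then $g=(M+M^T)x$ is the same vector for all solutions and all weights with support $I$. Consequently, all these solutions also solve the WLCP with the skew-symmetric matrix $\frac12(M-M^T)$ and the vector $q+\frac12g$.*

*Proof.* By Theorem 1, the direction of a piece has the form $V\times Y$ after exchanging partners. Monotonicity gives $u^Ty\ge0$ for all $u\in V$ and $y\in Y$, so $u^Ty=0$.

For two points $z,z'$ in the corresponding set $\mathcal F_B$, it follows that

$$(x-x')^TM(x-x')=(x-x')^T(s-s')=0 .$$

Since $M+M^T$ is positive semidefinite, $(M+M^T)(x-x')=0$. The same holds for any two solutions with equal weights, because they satisfy $(x-x')(s-s')\le0$.

Thus $g$ is a function of $\omega$ that is constant on the set $\Omega_B$ of each piece. These finitely many closed sets cover the connected set $\mathbb R^k_{++}$, so $g$ is constant. □

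For example, consider minimizing $\frac12x^TQx+c^Tx-\sum_{i\in I}\omega_i\log x_i$ over a polyhedron, with $Q$ symmetric positive semidefinite. Suppose that the optimality conditions form a strictly feasible rational WLCP. Then $Qx$ does not depend on $\omega$, and a fixed linear term can replace the quadratic one.

**Theorem 2** *Given an admissible space $\mathcal A$ of order $n$ and a rational weight $\omega>0$, Algorithm 1 decides whether $(\mathcal A,\{1,\dots,n\})$ is rational. If it is, the algorithm returns the exact solution. It runs in strongly polynomial time, and its running time does not depend on $\kappa$.*

*Proof.* By Lemma 6, the degree never changes. A space of order one has degree one exactly when one coordinate is constant. So if the algorithm reaches its last step, the degree is one and the output is the solution.

Conversely, suppose that the degree is one. By Theorem 1, every space met by the algorithm is series-parallel. A network with at least two edges has two edges that are composed directly with each other. In the parallel case their voltages agree, and $e_i-e_j$ is a current. In the series case their currents agree, and $e_i-e_j$ is a difference of voltages. In both cases they form a reducing pair, so the algorithm does not stop early.

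There are at most $n$ rounds, and each makes $O(n^2)$ tests by Gaussian elimination. Every space that occurs is obtained from $\mathcal A$ by setting coordinates to zero and deleting indices. It can therefore be computed from the input equations, and the numbers $a,b$ in (8) have polynomial bit length.

Each updated weight is a sum of input weights, each multiplied by at most $n$ ratios $b/a$. Each output coordinate is a product of $O(n)$ such numbers and their reciprocals. Hence all numbers have polynomial bit length. □

When some weights vanish, the WLCP contains an ordinary $P_*(\kappa)$-LCP as a special case. We then obtain exact termination for IPAs. Let $L$ be the bit length of $\omega$ and of the equations defining $\mathcal A$.

**Theorem 3** *There is a polynomial $p$ with the following property. Let $(\mathcal A,I)$ be rational, and let $\omega$ be a rational weight with support $I$. From any rational point $z\in\mathcal F$ with*

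$$\|xs-\omega\|_1\le\varepsilon:=\frac{2^{-p(L)}}{1+4\kappa},$$

*an exact solution can be computed in time polynomial in $L$ and the bit length of $z$.*

*Proof.* We use standard size bounds for rational polyhedra, and continued fractions [20, Chapters 6 and 10].

Every piece has a description of bit length polynomial in $L$. By Lemma 2 and Theorem 2, the coordinates of $z_I^*=z_I(\omega)$ have numerators and denominators at most $N=2^{p_1(L)}$, for a fixed polynomial $p_1$.

Since $\omega_i\ge2^{-L}$ for $i\in I$, inequality (5) gives

$$\|z_I-z_I^*\|_\infty\le3N\,2^{(L-p(L))/2}$$

whenever $p(L)\ge L$. For a suitable $p$, this is less than $1/(2N^2)$. Continued fractions then recover $z_I^*$.

Put $B=\{j\in J:s_j\le x_j\}$, and solve the linear program

$$\min_{z'\in\mathcal F}\ \|z_I'-z_I^*\|_1+\sum_{j\in B}s_j'+\sum_{j\in J\setminus B}x_j' .$$

Its bit length is polynomial in $L$, independently of $p$. So its optimal value is either zero or at least $2^{-p_2(L)}$, for a fixed polynomial $p_2$.

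For $j\in J$ we have $\min\{x_j,s_j\}\le\sqrt\varepsilon$. Hence, for a suitable $p$, the objective value at $z$ is less than $2^{-p_2(L)}$. The optimal value is therefore zero, and any optimal point solves the WLCP. □

Thus a feasible IPA, such as that of [19], solves a rational problem exactly when it is run to this accuracy and followed by the rounding above.

## 6 Examples

All calculations in this section are exact.

**Problem 1** Let $M$ be a $P$-matrix and let $q$ be arbitrary. Each piece is the graph of an affine map whose matrix $M'$ is a Schur complement of a principal submatrix of $M$. For every diagonal sign matrix $D$, the matrix $DM'D$ is a $P$-matrix. Hence $DM'Dx>0$ for some $x>0$ [5].

Large multiples of this $x$ show that every sign vector is counted in (6). So every piece has degree $2^k$, and no such problem is rational. In particular, the Csizmadia test problem used in [4] has degree $2^n$.

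**Problem 2** This problem is rational, but no scaling makes it monotone. Let $\mathcal A=\{x:Ax=(2,3)^T\}\times\operatorname{im}\tilde A^T$ and $I=\{1,2\}$, where

$$A=\begin{pmatrix}1&1&1&0\\1&2&0&1\end{pmatrix},\qquad \tilde A=\begin{pmatrix}1&1&1&0\\1&3&0&1\end{pmatrix}.$$

Corresponding maximal minors of $A$ and $\tilde A$ have equal signs. Such pairs also occur in reaction network theory [16].

Decompose $u\in\ker A$ into conforming vectors of minimal support, and replace each by a vector of $\ker\tilde A$ with the same signs. This gives $\lambda u\in\ker\tilde A$ with $1\le\lambda_i\le\rho$, for a constant $\rho$. Hence $\sum_i\lambda_iu_iv_i=0$ for all $v\in\operatorname{im}\tilde A^T$, and (2) holds with $1+4\kappa=\rho$. The space contains a positive point, so it is admissible.

There are three pieces, and

$$(x_1,x_2)=\begin{cases}\dfrac{(2\omega_1,\,2\omega_2)}{\omega_1+\omega_2},&\omega_2\le\omega_1,\\[2mm](1,1),&\omega_1\le\omega_2\le3\omega_1,\\[1mm]\dfrac{(9\omega_1,\,3\omega_2)}{3\omega_1+2\omega_2},&3\omega_1\le\omega_2.\end{cases}$$

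If a positive scaling made $\mathcal A$ monotone, then the row spaces of $A$ and $\tilde A$ would differ by a diagonal scaling. The ratio of minors $\Delta_{13}\Delta_{24}/(\Delta_{14}\Delta_{23})$ is invariant under such scalings. It equals $1/2$ for $A$ and $1/3$ for $\tilde A$. So the network scalings in Theorem 1 cannot always be chosen consistently across the pieces.

**Problem 3** Sufficiency cannot be weakened to the $P_0$ property. Let

$$s=(x_2,\ x_3,\ x_4,\ 1-x_1).$$

The matrix has determinant one, and all its proper principal minors vanish. The problem is strictly feasible. For every $\omega>0$ it has a unique solution, namely

$$x_4=\omega_4+\frac{\omega_1\omega_3}{\omega_2},\qquad x_3=\frac{\omega_3}{x_4},\qquad x_2=\frac{\omega_2}{x_3},\qquad x_1=\frac{\omega_1}{x_2}.$$

This solution is rational. It involves the irreducible quadratic $\omega_1\omega_3+\omega_2\omega_4$, whereas all factors in (7) are linear. So it does not come from a series-parallel network.

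## 7 Conclusion

We have characterized the strictly feasible $P_*(\kappa)$-WLCPs with rational data that have a rational solution for all rational weights of a given support. They are those whose pieces are series-parallel networks, and they admit exact rounding. For positive weights they can be recognized and solved in strongly polynomial time, whatever the value of $\kappa$.

We have not improved the iteration bounds for approximate solutions. When some weights vanish, we also have no efficient test for rationality. Failure does have a short certificate, namely a set $B$ whose piece is rejected by Algorithm 1. The complexity of this test, and a classification of the problems solvable by square roots, are left open.
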